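# Optimal Manipulation of a Randomly Drawn Cup by One Team Is Hard for the Counting Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many cups are drawn afresh before every round. Russell and Walsh asked how hard it is to manipulate a random cup by throwing games, in particular when the coalition has bounded size. Suppose that the result of every fair game is known, and that a single team may throw a game to maximize the probability that a given team wins. We show that deciding whether this probability can reach a given value, and deciding whether to throw the current game, are hard for every level of the counting hierarchy under polynomial time Turing reductions. Under such reductions, both problems are complete for the class defined by logarithmically many counting quantifiers. With no manipulator, or with the whole bracket drawn in advance, the first problem is only PP-complete. Finally, we prove the same completeness result for adaptive manipulation of fixed cups with uncertain results by an unbounded coalition. All results concern exact optimization.

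## 1 Introduction

Bartholdi, Tovey and Trick [2] suggested that computational complexity might protect an election from manipulation. Russell and Walsh [8] examined this idea in sports, where a coalition of teams manipulates by losing on purpose. They showed that a fixed cup offers no such protection. For coalitions of bounded size, they also gave polynomial algorithms for ranked reseeding and double elimination. Random cups were the one format that they left open even for bounded coalitions.

Russell and Walsh single out two questions about random cups. The first is whether the coalition can make a team win under every draw. This holds exactly when every team that beats it is in the coalition, since any two teams may meet in the first round. The second is whether the team can win under some draw. Aziz et al. [1] have since shown this to be NP-complete, even with no coalition. These questions ask whether the best winning probability is one and whether it is positive. We study the probability itself, and the decision that a manipulator faces: should it throw this game or wait for the next draw?

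A lone manipulator can act only once, because throwing a game eliminates it. We show that its problem is nevertheless as hard as that of an arbitrary coalition. It is complete, under polynomial time Turing reductions, for the class $\mathrm{CH}[\log]$ defined by logarithmically many counting quantifiers. This class contains the counting hierarchy $\mathrm{PP}\subseteq \mathrm{PP}^{\mathrm{PP}}\subseteq\cdots$ and is contained in PSPACE. For comparison, the whole polynomial hierarchy already reduces to PP [9].

The closest work is by Chaudhary, Molter and Zehavi [3]. Following Mattei et al. [6], they consider a fixed cup with uncertain results, and they let the coalition adapt after each round. They show that the problem is polynomial for coalitions of bounded size. For unbounded coalitions, they show that it is hard for the polynomial hierarchy and lies in PSPACE. We prove that their problem is also complete for $\mathrm{CH}[\log]$ under Turing reductions.

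In elections, Conitzer, Sandholm and Lang [5] studied manipulation of a randomized cup by weighted voters. Conitzer and Sandholm [4] showed that the complexity added by a preliminary round depends on when its pairings are drawn. Our problem is a game against nature in the sense of Papadimitriou [7], with few rounds and a player whose only move is to stop.

The proof has two parts. First, we show that one chance to stop can evaluate one counting quantifier. Stopping only produces convex functions with nonnegative coefficients, and we overcome this by computing modulo a large integer. Second, we build a tournament in which the draws that let the desired team win encode a computation. This part uses the familiar view of a cup as a binomial tree (see Vassilevska Williams [11]) and the idea, from Aziz et al. [1], of a team that can win under only one draw.

## 2 Background

A *tournament* on a set $V$ of $m=2^k$ teams has an arc from $u$ to $v$ if $u$ beats $v$ in a fair game. We are also given a coalition $C\subseteq V$ and a desired winner $w$. In each round of a *randomly drawn cup*, a uniformly random pairing of the surviving teams is announced. Members of $C$ then choose whether to throw their games, and the losers are eliminated.

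For a set $U$ of survivors, define $N(U)$ as follows. If $|U|=1$, it is $1$ when $U=\{w\}$ and $0$ otherwise. If $|U|>1$, then
$$N(U)=\sum_{\mu}\max_{U'}N(U').\tag{1}$$
Here $\mu$ ranges over the pairings of $U$, and $U'$ over the sets of winners that the coalition can produce from $\mu$. There are $m!/2^{m-1}$ equally likely sequences of draws, so the best probability that $w$ wins is $2^{m-1}N(V)/m!$. We consider two problems.

- **Manipulation.** Given also a rational $q$ in binary, is the best probability at least $q$?
- **Throw.** Given $C=\{x\}$ and a first round pairing in which $x$ would win its game, is throwing that game strictly better than winning it?

A *play* is a complete sequence of pairings and results. It defines a tree, rooted at the champion, in which the parent of a team is the team that eliminated it. After a team has won $j$ games, its subtree so far contains $2^j$ teams, of which $\binom ji$ are at distance $i$ from it.

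**Definition 1.** A language is in $\mathrm{CH}[\log]$ if its answer on an input of length $n$ is the bit $\Phi_0$ of a system of the following form. There are $h=O(\log n)$ strings $a_1,\dots,a_h\in\{0,1\}^p$, where $p$ is polynomial in $n$, and a predicate $\Phi_h(a_1,\dots,a_h)$. For $0\le j<h$,
$$\kappa_j(a_1,\dots,a_j)=\sum_{a\in\{0,1\}^p}\Phi_{j+1}(a_1,\dots,a_j,a),$$
and $\Phi_j(a_1,\dots,a_j)=1$ exactly when $\kappa_j(a_1,\dots,a_j)\ge\theta_j(a_1,\dots,a_j)$. The numbers $h$ and $p$, the predicate $\Phi_h$ and the thresholds $\theta_j$ are computable in polynomial time from the input and their arguments.

Constant $h$ gives the levels of the counting hierarchy of Wagner [12] (see also Torán [10]), and $h=1$ gives PP. Strings of unequal lengths can be padded. We assume $h,p\ge1$, and put $\kappa_h=\Phi_h$ and $\theta_h=1$.

## 3 An Upper Bound on Manipulation

**Theorem 1.** *Manipulation, for coalitions of any size, and Throw are in $\mathrm{CH}[\log]$.*

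*Proof.* Consider an expression $E$ obtained by applying $O(\log n)$ operators $\sum$, $\max$ and $\min$, each over strings of polynomial length, to a polynomial time function with nonnegative integer values. Each operator can be removed at the cost of one counting quantifier:

- $\max_aE'(a)\ge\theta$ holds when at least one $a$ has $E'(a)\ge\theta$.
- $\min_aE'(a)\ge\theta$ holds when every $a$ has $E'(a)\ge\theta$.
- $\sum_aE'(a)\ge\theta$ holds when at least $\theta$ pairs $(a,t)$ with $1\le t\le B$ have $E'(a)\ge t$. Here $B$ is a power of two of polynomial length that bounds $E'$.

Hence testing $E\ge\theta$ is in $\mathrm{CH}[\log]$.

Recurrence (1) is such an expression. Give each pairing a unique code, and let every string for the coalition decode to some legal choice. The innermost function $g$ is $1$ if all pairing codes are valid and $w$ wins, and $0$ otherwise. This deals with Manipulation.

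For Throw, let $U_1$ and $U_2$ be the survivors after throwing and after winning. Let $B'$ be the number of joint choices of the summed strings. Then $B'-N(U_2)$ is obtained by replacing $\max$ by $\min$ and $g$ by $1-g$. As $U_1$ contains no manipulator, $N(U_1)$ can also be written with $\min$. One more sum adds the two expressions, and we ask whether the result exceeds $B'$. ∎

## 4 Deciding When to Throw

We first study a small cup whose winner earns a payoff that depends on outside random events. Section 5 turns these events and payoffs into games of a larger cup.

### 4.1 The Side Game

Let $G_0$ consist of the manipulator $x$. For $j\ge1$, obtain the tournament $G_j$ from $G_{j-1}$ by adding a copy $Y_j$ of $G_{j-1}$, in which the copy of $x$ is called $y_j$. The team $y_j$ loses to all of $G_{j-1}$. The other teams of $Y_j$ beat all of $G_{j-1}$. Only $x$ may throw games. We write $y_0=x$ and $G=G_h$.

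**Lemma 1.** *Exactly one sequence of pairings $\mu_1,\dots,\mu_h$ lets $x$ win the cup on $G$. In it, $x$ meets $y_j$ in round $j$. If $x$ throws that game, some continuation makes $y_j$ the winner.*

*Proof.* Suppose that $x$ wins $G_j$. A team of $Y_j\setminus\{y_j\}$ can lose only inside $Y_j$, so all of $Y_j$ lies in the subtree of $y_j$. Since $y_j$ is not the champion, this subtree has at most $2^{j-1}$ teams and therefore equals $Y_j$. Thus $x$ wins $G_{j-1}$, $y_j$ separately wins $Y_j$, and they meet in round $j$. Conversely, $x$ can win such a final. The first two claims follow by induction.

After the throw, $y_j$ can take the place of $x$, since it also beats $y_{j+1},\dots,y_h$. ∎

**Example 1.** Let $z$ be the fourth team of $G_2$. It beats $x$ and $y_1$ and loses to $y_2$. The team $x$ can win only after the draw $\{x,y_1\},\{y_2,z\}$. However, after the draw $\{x,y_2\},\{y_1,z\}$, a throw by $x$ makes $y_2$ the winner. Our reduction will not need to count such unintended plays.

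A *side game* is specified by a circuit computing nonnegative integers $f_r(\alpha_1,\dots,\alpha_h)$ in binary for $0\le r\le h$. Each *block* $\alpha_j$ is a bit string of a given length. In round $j$, a pairing of the survivors of $G$ and the block $\alpha_j$ are announced, and then $x$ may throw. The payoff is $f_r$ if $y_r$ wins $G$, and $0$ if none of $y_0,\dots,y_h$ wins. Let $\operatorname{val}_h$ be this payoff, and put
$$\operatorname{val}_{j-1}(U,\alpha_1,\dots,\alpha_{j-1})=\sum_{\alpha_j}\sum_\mu\max_{U'}\operatorname{val}_j(U',\alpha_1,\dots,\alpha_j).\tag{2}$$
The *value* of the side game is $\operatorname{val}_0(G)$.

### 4.2 Evaluating Counting Quantifiers

We use the classical expansion of a function by its second differences.

**Lemma 2.** *Let $H:\mathbb Z\to\mathbb Z$, and let $u\le e$ be integers with $H(e)=H(e+1)=0$. Then*
$$\sum_{t=u}^{e}(t-u)\bigl(H(t+1)-2H(t)+H(t-1)\bigr)=H(u).$$

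*Proof.* Summing by parts gives $(e-u)(H(e+1)-H(e))-H(e)+H(u)$. ∎

**Lemma 3.** *Given a system as in Definition 1, let $M=2^{p+2}$. We can construct in polynomial time a side game with $h$ rounds and the following properties.*

1. *Its value is congruent to $\kappa_0$ modulo $M$.*
2. *For each $a_1$, there are blocks $\alpha_1(t)$, indexed by an integer interval $I$, and a number $u\in I$ with $u\equiv-\kappa_1(a_1)\pmod M$. After $\mu_1$ and $\alpha_1(t)$ are announced, throwing is strictly better exactly when $t<u$. The ends of $I$ and the map $t\mapsto\alpha_1(t)$ are computable in polynomial time.*

*Proof.* Let $X_h$ be the least power of two that is at least $M$ and at least $(2^h)!$. Put $X_{j-1}=X_j^8$. These numbers are multiples of $M$, and have polynomial length because $h=O(\log n)$.

The block $\alpha_j$ is a triple $(a_j,i_j,t_j)$ with $a_j\in\{0,1\}^p$, $0\le i_j<M$ and $0\le t_j<X_j^5$. It has at most $X_j^7$ values. The number of choices of pairings and blocks after round $j$ is therefore at most
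$$X_h\prod_{r>j}X_r^7=X_j.\tag{3}$$

*Payoffs.* Given $a_1,\dots,a_j$, define
$$H(t)=\begin{cases}1&\text{if }\theta_j(a_1,\dots,a_j)\le(-t\bmod M)\le2^p,\\0&\text{otherwise.}\end{cases}$$
Let $c(t)\in\{1,\dots,M\}$ be congruent to $H(t+1)-2H(t)+H(t-1)$ modulo $M$. Call $\alpha_j$ *regular* if
$$X_j\le t_j\le X_j^4+1\quad\text{and}\quad i_j<c(t_j).$$
The all-zero block is not regular. For $r\ge1$, let $f_r$ be the constant $X_r^3$. Let
$$f_0=\begin{cases}t_h+\Phi_h(a_1,\dots,a_h)&\text{if all blocks are regular,}\\ t_j&\text{if }1\le j<h,\ \alpha_1,\dots,\alpha_j\text{ are regular and the rest are zero,}\\0&\text{otherwise.}\end{cases}$$

*The recurrence.* Call a quantity *inert* if it is a nonnegative multiple of $M$ and does not depend on the blocks. Sums and maxima of inert quantities are inert. By (2), the value of a position is inert if $x$ can no longer win $G$. The same holds over the positions from which $f_0$ vanishes whatever the remaining blocks.

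Let $W_j(\alpha_1,\dots,\alpha_j)$ be the value after the pairings $\mu_1,\dots,\mu_j$ when $x$ has won every game. Let $\tau_j$ be the value if it throws the last of these games instead. By Lemma 1,
$$W_{j-1}=\delta_j+\sum_{\alpha_j}\max(\tau_j,W_j),\qquad W_h=f_0.\tag{4}$$
Here $\delta_j$ collects the pairings other than $\mu_j$, and both $\delta_j$ and $\tau_j$ are inert. After the throw, $y_j$ can still win and $y_0,\dots,y_{j-1}$ are out. So (3) gives
$$X_j^3\le\tau_j\le X_j^4.\tag{5}$$

*The invariant.* Put $t_0=0$. We claim that, whenever $\alpha_1,\dots,\alpha_j$ are regular,
$$W_j=t_j+Z_j(a_1,\dots,a_j),\qquad Z_j\ge0,\qquad Z_j\equiv\kappa_j\pmod M.\tag{6}$$
For $j=h$, take $Z_h=\Phi_h$. Assume (6) for some $j\ge1$, and fix regular blocks $\alpha_1,\dots,\alpha_{j-1}$. We split the sum in (4) into three parts.

First, suppose that $\alpha_j$ is neither regular nor zero. Then $f_0$ vanishes on all extensions, so the term is inert.

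Second, suppose that $\alpha_j$ is zero. If $j=1$, the term is again inert. Otherwise, the only extension on which $f_0$ is nonzero consists of zero blocks, and it pays $t_{j-1}$. By (5), $t_{j-1}\ge X_{j-1}\ge\tau_r$ for every $r\ge j$. Applying (4) backwards along this extension, the maximum is always attained by not throwing, and all other terms are inert. In both cases the zero block contributes $t_{j-1}$ plus an inert quantity.

Third, fix $a_j$ and put $e=X_j^4+1$. The regular blocks with this $a_j$ contribute
$$\sum_{t=X_j}^{e}c(t)\max(\tau_j,\,Z_j+t).\tag{7}$$
The two arguments of the maximum are equal at $u=\tau_j-Z_j$. To locate $u$, consider the regular block $(a_j,0,X_j)$. If $x$ wins its game after this block, every payoff that is still possible is at most $X_j+1$. By (3) and (5),
$$Z_j+X_j\le X_j(X_j+1)\le X_j^3\le\tau_j.$$
Together with $Z_j\ge0$, this gives $X_j\le u\le X_j^4$. Hence (7) equals
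$$\tau_j\sum_{t=X_j}^{e}c(t)+\sum_{t=u}^{e}c(t)(t-u).$$
The first term is a multiple of $M$. Since $e\equiv1\pmod M$ and $M-2>2^p$, we have $H(e)=H(e+1)=0$. By Lemma 2, the second term is congruent to $H(u)$. Finally, $-u\equiv\kappa_j\pmod M$ and $0\le\kappa_j\le2^p$, so $H(u)=\Phi_j(a_1,\dots,a_j)$.

Expression (7) depends on the earlier blocks only through $a_1,\dots,a_{j-1}$. Summing over $a_j$ and adding the other parts proves (6) for $j-1$.

The case $j=0$ of (6) is property 1. For property 2, take $I=[X_1,X_1^4+1]$ and $\alpha_1(t)=(a_1,0,t)$. Throwing is strictly better exactly when $\tau_1>Z_1+t$, that is, when $t<u$. ∎

## 5 Embedding the Side Game in a Cup

We now construct a tournament with coalition $\{x\}$ in which $N(V)$ is the value of a given side game.

### 5.1 The Tournament

**Constraints.** Introduce *selector* bits $s_1,\dots,s_h$. They represent $r\ge1$ when only $s_r$ is true, and $r=0$ when all are false. Build a circuit of AND and NOT gates that reads the blocks, the selectors and a sufficiently long binary number $\xi\ge0$, and accepts when $\xi<f_r(\alpha_1,\dots,\alpha_h)$.

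We express this circuit by constraints $\operatorname{one}(\cdots)$, each requiring exactly one of at most three literals to be true. A gate $o=u\wedge v$ becomes
$$\operatorname{one}(\neg u,e_1,o),\qquad\operatorname{one}(\neg v,e_2,o),\qquad\operatorname{one}(e_1,e_2,e_3)$$
with new variables $e_1,e_2,e_3$. For each $u,v$ these have exactly one solution, and in it $o=u\wedge v$. A gate $o=\neg u$ becomes $\operatorname{one}(u,o)$, and the output $o$ receives $\operatorname{one}(o)$.

Replace every occurrence of a variable by a new copy, and join the variable and its copies in a path of constraints $\operatorname{one}(v,\neg v')$. Given the blocks and selectors representing $r$, the system has exactly $f_r(\alpha_1,\dots,\alpha_h)$ solutions. Each variable is in at most three constraints. We can therefore greedily give each constraint one of the seven rounds $h+2,\dots,h+8$, so that constraints in the same round share no variable.

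**Seats.** Let $\ell\ge h$ be least such that $2^\ell$ is at least the total number of variables and constraints. Put $b=h+10$ and $k=b+4\ell+2$.

The teams are the subsets of $[k]=\{1,\dots,k\}$, and $w=\emptyset$. Write $\pi(S)=S\setminus\{\min S\}$ for nonempty $S$, and put $\min\emptyset=k+1$. Our template is the play in which each nonempty $S$ loses to $\pi(S)$ in round $\min S$. The role of $S$ in this template is called the *seat* $S$. A seat is held by the team of the same name unless stated otherwise.

Identify the $2^h$ teams $\{k\}\cup R$, for $R\subseteq[h]$, with the teams of $G$. They are meant to play among themselves for $h$ rounds. After that, the seat $\{k\}$ is held by one of $y_0,\dots,y_h$.

Give each variable and each constraint its own $\ell$-element subset $A$ of $\{b+2,b+4,\dots,k-2\}$, and assign it the seat $\{k\}\cup A\cup\{b\}$. Choose the sets of the selectors to have distinct maxima. This is possible because $\binom{2\ell}{\ell}\ge2^\ell$ and there are $\ell+1$ possible maxima.

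If $L$ is the seat of $s_r$, then *wire* $r$ consists of the seats $L,\pi(L),\pi^2(L),\dots$, down to the one of size two. The wires are disjoint. Introduce a new variable for every wire seat that does not yet have one.

**Literals and tokens.** The *date* of a variable is $j$ if it is a bit of $\alpha_j$, and $h+1$ otherwise. For a variable with seat $L$ and date $d$, let
$$\bar L=(L\setminus\{k\})\cup\{d\}.$$
The teams $L$ and $\bar L$ are its positive and negative *literals*. They have the same size, and different variables have different literals. If the variable is false, the two teams exchange seats at the start of round $d$. So the false literal is meant to lose in round $d$, and the true literal in round $\min L$.

A constraint with seat $K$ and round $i$ has the *tokens* $K\cup\{i\}$ and $L\cup\{i\}$, where $L$ ranges over the seats of its variables.

A team outside $G$ is *plain* if it is not $w$, a literal or a token. The definitions give the following test.

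> **(P)** A team outside $G$ is plain if its two smallest elements are consecutive, or if it contains $k$ and its minimum is at most $h+1$.

**Arcs.** For each nonempty seat $S$ outside $G$, draw a *forward arc* from every possible holder of $\pi(S)$ in round $\min S$ to every possible holder of $S$ in that round. In three cases, the arcs for the seat $S$ are replaced as follows.

1. If $S$ and $\pi(S)$ both lie on a wire, keep only the arc between their positive literals and the arc between their negative literals.
2. If $S$ is the seat of size two on wire $r$, keep only $y_r\to S$ and $y_{r'}\to\bar S$ for $r'\ne r$.
3. For a constraint with seat $K$ and round $i$, the token $K\cup\{i\}$ receives an arc from each literal occurring in the constraint. Each other token $L\cup\{i\}$ receives an arc from $K$ and from whichever of $L,\bar L$ does not occur in the constraint.

Inside $G$, use the tournament of Section 4.1. Every remaining game between $G$ and an outside team is won by the outside team. Every remaining game outside $G$ is won by the larger set, with ties broken arbitrarily. The construction takes time polynomial in $2^h$ and the size of the payoff circuit.

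### 5.2 Winning Plays

**Lemma 4.** *In every play won by $w$, the teams of $G$ play among themselves for $h$ rounds. Their winner is one of $y_0,\dots,y_h$, and it eliminates $\{k,k-1\}$ and loses to $w$. Every team outside $G\cup\{w\}$ is eliminated along a forward arc.*

*Proof.* Put $\lambda(v)=1$ for $v\in G$ and $\lambda(v)=|v|$ otherwise. Whenever $u$ eliminates $v$, fairly or by a throw of $x$, we have $\lambda(v)\le\lambda(u)+1$. If $v\notin G$, equality requires a forward arc. So the depth of each team $v$ in the tree of the play is at least $\lambda(v)$. Call $v$ *tight* if its depth equals $\lambda(v)$. The parent of a tight team is tight, and a tight team outside $G\cup\{w\}$ is eliminated along a forward arc.

Let $j\ge h+2$. The sets of size at least $j$ lie outside $G$ and have depth at least $j$. They are exactly as numerous as the teams of depth at least $j$, so the two collections coincide. Hence every set of size at least $h+2$ is tight.

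Let $S\notin G$ be a team that some member of $G$ can beat. Then $|S|=2$ and $\min S\ge h+1$. If $S$ is a literal, its date is $h+1$. Consider the chain
$$S,\quad S\cup\{h\},\quad S\cup\{h,h-1\},\quad\dots,\quad S\cup[h].$$
By (P), each team after the first is plain, and its only incoming forward arc is from the preceding team. The last team is tight. So the whole chain is a path of tight teams in the tree, and $S$ wins at least $h$ games. It follows that no member of $G$ beats an outside team during the first $h$ rounds.

Apply this to the plain team $S=\{k,k-1\}$. It is tight, so it is eliminated by some $y_r$ of depth one, and this happens after round $h$. The subtree of $y_r$ after $h$ rounds has $2^h$ teams. By the previous paragraph, none of them is outside $G$. So this subtree is exactly $G$.

Thus $G$ has $\binom hj$ teams of depth $j+1$, which is also its number of sets of size $j+1$. The total depth of the teams outside $G$ therefore equals their total size, and all of them are tight. ∎

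**Lemma 5.** *The plays won by $w$ correspond one to one with the pairs consisting of*

- *a play of $G$ won by some $y_r$, where $0\le r\le h$, and*
- *an assignment satisfying all constraints, in which the variables on wire $r$ are true and those on all other wires are false.*

*In a round $j\le h$, the pairing outside $G$ is determined by $\alpha_1,\dots,\alpha_j$, and it determines $\alpha_j$. No game is thrown after round $h$.*

*Proof.* Take a play won by $w$. We first show that eliminations outside $G$ happen on schedule. That is, a nonempty team $S$ that is not a literal loses in round $\min S$, and a variable with seat $L$ and date $d$ loses one literal in round $d$ and the other in round $\min L$.

Assume that this holds before round $i$. By Lemma 4 and (P), the following teams must survive round $i$.

- The team $w$ survives. So does every nonempty $S\notin G$ that is not a literal and has $\min S>i$. Indeed, the plain team $S\cup\{\min S-1\}$ is still present and must lose to $S$.
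- Both literals of a variable with $d>i$ survive. The plain teams $L\cup\{d-1\}$ and $\bar L\cup\{d-1\}$ are still present and must lose to $L$ and $\bar L$ respectively.
- At least one literal of a variable with $d\le i<\min L$ survives. The plain team $L\cup\{\min L-1\}$ is still present and must lose to one of them.
- If $i\le h$, then $2^{h-i}$ teams of $G$ survive. If $h<i<k$, then $y_r$ survives, as it has yet to beat $\{k,k-1\}$.

This list gives one survivor for each seat with minimum greater than $i$. There are $2^{k-i}$ such seats, so there are no other survivors. This completes the induction. Declare a literal true if it survives the date of its variable. The winners of round $i$ are then the holders of the seats with minimum greater than $i$.

We next show that the opponent of each loser outside $G$ is forced.

A plain team $S$ must lose to the holder of $\pi(S)$, since no other winner of that round has a forward arc to it.

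Consider a constraint with seat $K$ and round $i$. The token $K\cup\{i\}$ needs at least one occurring literal to be true. Whenever an occurring literal is true, the corresponding token $L\cup\{i\}$ can lose only to $K$. Since $K$ plays once, exactly one occurring literal is true. The opponents of all the tokens are now determined, and they are precisely the holders of the parents of the token seats.

Finally, a literal of a variable with seat $L$ and date $d$ has forward arcs only from $L\setminus\{k\}$ and from possible holders of $\pi(L)$. In round $d$, the only winner among the latter is occupied with the plain team $\pi(L)\cup\{d\}$. So the false literal loses to $L\setminus\{k\}$. In round $\min L$, the team $L\setminus\{k\}$ is itself a loser. So the true literal loses to the holder of $\pi(L)$. Rules 1 and 2 now force the stated values on the wires.

Conversely, given a play of $G$ and an assignment as in the statement, these pairings use existing arcs and produce a play won by $w$. The value of a variable affects no pairing before its date. At its date, the value is revealed by the literal that meets $L\setminus\{k\}$. All games after round $h$ follow arcs of the tournament. ∎

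**Lemma 6.** *$N(V)$ equals the value of the side game. Moreover, for each first round pairing of $G$ and block $\alpha_1$, we can compute in polynomial time a first round pairing of $V$ in which $x$ has the same options, with the same values.*

*Proof.* For $j\le h$, let $A(\alpha_1,\dots,\alpha_j)$ be the survivors outside $G$ after the first $j$ pairings described in Lemma 5. We claim that, for every possible set $U$ of survivors of $G$ after $j$ rounds,
$$N\bigl(U\cup A(\alpha_1,\dots,\alpha_j)\bigr)=\operatorname{val}_j(U,\alpha_1,\dots,\alpha_j).$$
This position is reachable, so Lemma 5 applies to all its winning continuations.

Let $j=h$. No winning continuation contains a throw, so the left side counts these continuations. There are $f_r(\alpha_1,\dots,\alpha_h)$ of them if $U=\{y_r\}$, and none for any other $U$.

Let $j<h$. A pairing contributes zero to (1) unless it consists of a pairing of $U$ and the outside pairing for some block $\alpha_{j+1}$. Different blocks give different pairings. So (1) becomes (2), and the claim follows by backward induction. The cases $j=0$ and $j=1$ prove the lemma. ∎

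## 6 Randomly Drawn Cups

**Theorem 2.** *Manipulation and Throw are complete for $\mathrm{CH}[\log]$ under polynomial time Turing reductions. Manipulation remains complete when the coalition is a single team.*

*Proof.* Membership is Theorem 1. For hardness, take a system as in Definition 1 and apply Lemmas 3 and 6. Since $h=O(\log n)$, we obtain in polynomial time a cup with coalition $\{x\}$ and $N(V)\equiv\kappa_0\pmod M$. Binary search with an oracle for Manipulation finds the integer $N(V)\le m!$. As $0\le\kappa_0<M$, this gives $\kappa_0$, which we compare with $\theta_0$.

For Throw, first add an outer quantifier over an unused string. The count we need is then $\kappa_1(a_1)$ for any $a_1$. By Lemmas 3 and 6, binary search over the first round pairings for the blocks $\alpha_1(t)$ finds $u$. The count is $-u\bmod M$. ∎

In particular, neither problem lies in any level of the counting hierarchy unless that hierarchy collapses. The next theorem shows that both the manipulator and the fresh draws are needed. Aziz et al. [1] also study the counting of winning draws, and we include the case with no coalition for comparison.

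**Theorem 3.** *Manipulation is PP-complete when the coalition is empty. It is also PP-complete for arbitrary coalitions when a uniformly random bracket is announced in full before play.*

*Proof.* Russell and Walsh [8, Theorem 1] decide in polynomial time whether a coalition can make $w$ win a given bracket. If the bracket is announced in full, the best probability is the fraction of seedings that pass this test. Comparing it with $q$ is in PP. With an empty coalition, the two ways of drawing give the same probability.

For hardness, take $h=1$, let $f_1=0$, and let $f_0(\alpha_1)$ be the truth value of a given Boolean formula. By Lemma 6, $N(V)$ is its number of satisfying assignments. By Lemma 5, no winning play contains a throw, so we may remove $x$ from the coalition. Comparing the number of satisfying assignments with a threshold is PP-complete. ∎

## 7 Fixed Cups with Uncertain Results

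In the problem of Chaudhary, Molter and Zehavi [3], the balanced bracket is fixed, and games are independent with given rational winning probabilities. Before each round, the coalition sees the survivors and chooses which games to throw. We again ask whether $w$ can be made to win with probability at least $q$. The proof below combines Lemma 3 with variants of their gadgets for setting a variable and sampling one at random.

**Theorem 4.** *For coalitions of unbounded size, this problem is complete for $\mathrm{CH}[\log]$ under polynomial time Turing reductions.*

*Proof.* After clearing denominators, the best probability is an expression with one maximum and one sum per round. Membership follows as in Theorem 1.

For hardness, write the value of the side game of Lemma 3 as
$$E=\sum_{\gamma_1}\max_{\beta_1}\cdots\sum_{\gamma_h}\max_{\beta_h}g(\gamma,\beta).$$
Here $\gamma_j$ encodes a pairing and a block, the bit $\beta_j$ says whether to throw, and $g$ is the payoff, or zero for invalid codes.

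Take a circuit for $g$ with $s$ output bits, and let $v$ list its inputs and gate values. A gate $o=a\wedge a'$ has penalty $aa'-2(a+a')o+3o$. A gate $o=\neg a$ has penalty $1-a-o+2ao$. Each penalty is zero if the gate is correct and at least one otherwise. The number given by the output bits, minus $2^s$ times the total penalty, is thus a quadratic polynomial whose maximum over the gate values is $g$.

Introduce a copy $v'$ of $v$. Replace each product $v_iv_j$ by $v_iv'_j$. Subtract $\Lambda\sum_i(v_i-v'_i)^2$, where $\Lambda$ exceeds twice the sum of the absolute values of the coefficients. The result has the form
$$Q=\sum_{i,j}Q_{ij}(v_i,v'_j),$$
and its maximum over the gate values and $v'$ is still $g$. Pad so that the length $D$ of $v$ is a power of two.

Give each variable a bracket of $2h+2$ rounds containing its two literals. Fill the unused places with dummies, which lose to all other teams.

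- For a bit of $\gamma_j$, the literals meet in round $2j-1$ and each wins with probability $1/2$.
- For any other variable, a new coalition member meets the positive literal, which it beats unless it throws. The winner then meets the negative literal, which beats the member and loses to the positive literal. The first of these games is in round $2j$ for $\beta_j$, and in round $2h+1$ otherwise.

A member that throws earlier, to a dummy, merely sets its variable to true earlier. This cannot help the coalition.

Place the brackets for $v$ in one quarter of the cup and those for $v'$ in the adjacent quarter. Games between literals of different variables in the same quarter are fair coin tosses. In the semifinal, the literal giving the value of $v_i$ beats the literal giving the value of $v'_j$ with probability $\frac12+\varepsilon Q_{ij}(v_i,v'_j)$, where $\varepsilon>0$ is a sufficiently small rational of polynomial length. The other half of the cup contains $w$ and dummies. The team $w$ beats the literals of $v$ and loses to those of $v'$.

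Once all variables are set, $w$ wins with probability $\frac12+\varepsilon Q/D^2$. The best probability is therefore
$$\tfrac12+\varepsilon D^{-2}\,2^{-\sum_j|\gamma_j|}\,E.$$
Binary search finds $E$, and hence $\kappa_0$. The cup has $2^{2h+4}D$ teams, which is polynomial. ∎

## 8 Conclusions and Open Problems

Bounding the coalition makes manipulation polynomial under ranked reseeding and double elimination [8], and in fixed cups with uncertain results [3]. We showed that it gives no such benefit when every round is drawn at random. One team choosing when to lose faces a problem that is Turing complete for $\mathrm{CH}[\log]$, and larger coalitions face nothing harder. Announcing the whole bracket in advance lowers the complexity to PP.

Several questions remain. Our results are about exact optimization in the worst case, and the winning probabilities in the cups of Section 5 are exponentially small. They do not show that a manipulation within a fixed additive error of the optimum is hard to find. We also do not know whether Theorems 2 and 4 hold under many-one reductions. Finally, the proof of Lemma 3 uses the fact that the manipulator maximizes, so the complexity of destructive manipulation by one team is open.

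## References

1. H. Aziz, S. Gaspers, S. Mackenzie, N. Mattei, P. Stursberg and T. Walsh. Fixing balanced knockout and double elimination tournaments. *Artificial Intelligence* 262, 2018.
2. J. Bartholdi, C. Tovey and M. Trick. The computational difficulty of manipulating an election. *Social Choice and Welfare* 6, 1989.
3. J. Chaudhary, H. Molter and M. Zehavi. Adaptive manipulation for coalitions in knockout tournaments. arXiv:2412.11799, 2024.
4. V. Conitzer and T. Sandholm. Universal voting protocol tweaks to make manipulation hard. *IJCAI*, 2003.
5. V. Conitzer, T. Sandholm and J. Lang. When are elections with few candidates hard to manipulate? *Journal of the ACM* 54, 2007.
6. N. Mattei, J. Goldsmith, A. Klapper and M. Mundhenk. On the complexity of bribery and manipulation in tournaments with uncertain information. *Journal of Applied Logic* 13, 2015.
7. C. Papadimitriou. Games against nature. *Journal of Computer and System Sciences* 31, 1985.
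8. T. Russell and T. Walsh. Manipulating tournaments in cup and round robin competitions. *Algorithmic Decision Theory*, 2009. arXiv:0911.1582.
9. S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing* 20, 1991.
10. J. Torán. Complexity classes defined by counting quantifiers. *Journal of the ACM* 38, 1991.
11. V. Vassilevska Williams. Fixing a tournament. *AAAI*, 2010.
12. K. Wagner. The complexity of combinatorial problems with succinct input representation. *Acta Informatica* 23, 1986.
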